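\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{High-dimensional auxiliary information: a Donsker theorem with proportionally many constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The informed empirical measure $\PP_n^I$ reweights a sample of size $n$ so as to match $m$ known expectations. Arradi-Alaoui proved a Donsker theorem for it, with a limit $G_I$ of reduced variance, when $m$ is fixed and the class has a square integrable envelope. We let $m/n\to\gamma\in[0,1)$ and study the leave-one-out version $\PP_n^J$, which satisfies the same constraints. If the empirical Gram matrices are well conditioned, the uniform error of $\PP_n^J$ over an arbitrary class is controlled by that of the empirical measure, with a constant free of $m$, $n$ and the class. We deduce that $\sqrt n(\PP_n^J-P)$ converges to $G_I/\sqrt{1-\gamma}$ on Donsker classes, with no entropy or envelope condition. For $\gamma>0$ this uses two standard random matrix assumptions, and the factor is optimal. For $\PP_n^I$ itself we find two sharp thresholds: a drift appears at $m\asymp n^{1/2}$, and beyond $n^{2/3}$ no deterministic centering restores tightness in general.
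\end{abstract}

\textit{Keywords:} auxiliary information, control variates, empirical processes, uniform central limit theorem, leave-one-out, high dimension.

\textit{AMS Subject Classification:} 60F17; 62G30; 62G20; 60B20.

\section{Introduction}

Auxiliary information about a distribution $P$ often comes as a list of known expectations, and the list may be long. A census supplies the means of many variables, and a known marginal distribution amounts to infinitely many expectations. One would like to put all of this into a single set of weights on the sample and then use these weights for every estimation problem. This calls for a uniform central limit theorem in which the number $m$ of constraints is allowed to be comparable to the sample size $n$.

In \cite{AA}, Arradi-Alaoui obtains the informed empirical measure $\PP_n^I$ as a common approximation of two information projections, one of which is empirical likelihood \cite{Owen}. For fixed $m$, his main theorem gives $\sqrt n(\PP_n^I-P)\Rightarrow G_I$ on every Donsker class with a square integrable envelope. The same measure is the least squares control variate rule of Monte Carlo integration. In \cite{PS}, its asymptotic normality for one integrand is proved under a leverage condition that forces $m=o(n^{1/2})$. In \cite{PPS}, error rates with logarithmic factors are obtained uniformly over bounded VC classes. In \cite{WP}, empirical likelihood weights are shown to be efficient for finitely many functionals, for instance with known marginals when $m=o(n^{1/4})$.

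Larger dimensions have been reached for a single parameter, mainly in work on randomized experiments. The scales $n^{1/2}$ and $n^{2/3}$ appear in \cite{LD}. Leave-one-out fitting is used in \cite{WG}, and in \cite{CMO} up to about $n^{3/4}$ covariates. The range $m=o(n)$ is treated in \cite{GLM,LYW}. In \cite{LYW}, asymptotic normality is also proved for $m\asymp n$, for an estimator that uses the covariance matrix of the whole population. The jackknife for control variates, and the loss factor $(n-2)/(n-m-2)$ for Gaussian data, go back at least to \cite{LMW}. We know of no limit theorem for general Donsker classes in these regimes.

We prove such a theorem for the leave-one-out measure $\PP_n^J$ when $m/n\to\gamma\in[0,1)$ (Theorem \ref{donsker}). The covariance matrix of the constraints is unknown and no linear model is assumed. The estimator is classical; the new point is uniformity. A general Donsker class comes with no usable entropy bound, and for $\gamma>0$ the error made in estimating the regression coefficients is not negligible. We deal with both difficulties through a maximal inequality valid for every class (Theorem \ref{maximal}). Its proof writes the leave-one-out sum as the derivative of a sample splitting sum with respect to the splitting fraction, and applies Markov's inequality for polynomials. The idea that such a decoupling costs only a power of the degree comes from work on the discrete cube by O'Donnell and Zhao \cite{OZ} and Eskenazis and Ivanisvili \cite{EI}. We then return to $\PP_n^I$. Theorem \ref{original} contains the Donsker theorem of \cite{AA}, removes its envelope condition, and extends it to growing $m$ up to sharp thresholds.

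Section \ref{sec:frame} gives the assumptions and Section \ref{sec:def} defines $\PP_n^J$. The maximal inequality is proved in Section \ref{sec:max} and the limit theorems in Section \ref{sec:asym}. Section \ref{sec:orig} concerns $\PP_n^I$, and Section \ref{sec:quant} is an application to quantiles.

\section{Framework}\label{sec:frame}

Let $X_1,X_2,\dots$ be i.i.d.\ with law $P$ on $(\mathcal X,\mathcal A)$, let $\PP_n$ be the empirical measure and $\alpha_n=\sqrt n(\PP_n-P)$. The sample and all auxiliary variables are coordinates of a product space. Outer expectation $\E^*$, weak convergence $\Rightarrow$ and Donsker classes are understood as in \cite{VW}. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the norm of $L^2(P)$, $\|\cdot\|_\F$ for the supremum over $\F$, and $\E_i$ for integration in $X_i$ alone.

At sample size $n$ the information is $Pg=0$, where $g=g_n:\mathcal X\to\R^m$, $m=m_n\ge1$, has an invertible covariance matrix. Our measures depend only on the span $H_n$ of the coordinates of $g$, so in the analysis we may take $Pgg^T=I$. Set
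\[
q_n=|g|^2,\qquad z=(1,g^T)^T,\qquad d=m+1,\qquad e=Pz,
\]
so that $Pzz^T=I$. Let $\Pi_n$ be the orthogonal projection of $L^2(P)$ on $H_n$. Let $\widehat S=n^{-1}\sum_k z(X_k)z(X_k)^T$. A subscript $-i$ or $-ij$ means that these observations are left out of a sum, the factor $n^{-1}$ being kept. We use two assumptions.

\begin{itemize}
\item[(A1)] There are constants $0<\lambda\le1\le\Lambda$ such that $\PP(\Omega_n)\to1$, where
\[
\Omega_n=\{\widehat S\preceq\Lambda I\ \text{ and }\ \widehat S_{-ij}\succeq\lambda I\text{ for all }i\ne j\}.
\]
\item[(A2)] $m/n\to\gamma\in[0,1)$. When $\gamma>0$ we also require that
\begin{itemize}
\item[(a)] the family $\{h^2:h\in H_n,\ \|h\|_2\le1,\ n\ge1\}$ is uniformly integrable;
\item[(b)] $(g^TN_ng-\tr N_n)/n\to0$ in $P$-probability for all symmetric matrices $N_n$ with $\|N_n\|\le1$.
\end{itemize}
\end{itemize}
Condition (b) is the usual one for the Marchenko--Pastur law \cite{Yaskov}.

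\begin{proposition}\label{examples}
Assumptions (A1) and (A2) hold in each of the following cases.
\begin{enumerate}
\item $g$ does not depend on $n$.
\item $\log(m+1)\sup q_n=o(n)$.
\item $m\to\infty$, $m=o(n)$, $\max_{i\le n}q_n(X_i)=o_p(n)$, and for some $s>2$ the moments $P|h|^s$ are bounded over $h\in H_n$, $\|h\|_2\le1$, $n\ge1$.
\item $m/n\to\gamma\in(0,1)$, and $g$ is log-concave or has i.i.d.\ coordinates with a fixed law of finite fourth moment.
\end{enumerate}
\end{proposition}

\begin{proof}
In the first three cases $\gamma=0$ and $\max_i|z(X_i)|^2=o_p(n)$. Also $\E|\PP_ng|^2=m/n\to0$, so it suffices that $\|\PP_ngg^T-I\|=o_p(1)$. This is given respectively by the law of large numbers, the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}, and \cite[Theorem 1]{Tik}.

In the last case, Propositions 1.3 and 1.4 of \cite{CT} give (a), together with $P\big||Qg|^2-r\big|=o(r)$ as $r\to\infty$, uniformly over orthogonal projections $Q$ of rank $r$. A matrix between $0$ and $I$ is an average of projections, so (b) follows. By Corollaries 1.6 and 1.8 of \cite{CT}, the extreme eigenvalues of $\PP_ngg^T$ tend to $(1\pm\sqrt\gamma)^2$ in probability. This bounds $\|\widehat S\|\le1+\|\PP_ngg^T\|$. The product of $z$ and an independent random sign is centered and isotropic, has Gram matrix $\widehat S$, and inherits (a) and the estimate on projections. For such vectors \cite[Theorem 1.5]{CT} gives $\liminf\E\lambda_{\min}(\widehat S)\ge(1-\sqrt\gamma)^2$. As $\lambda_{\min}(\widehat S)\le1\wedge\lambda_{\min}(\PP_ngg^T)$, we get $\lambda_{\min}(\widehat S)\to(1-\sqrt\gamma)^2$ in probability. Finally, cut the sample into $R$ nearly equal blocks, with $\gamma<1-2/R$. Apply the last conclusion to each of the finitely many samples obtained by deleting two blocks.
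\end{proof}

\section{Definition of the leave-one-out informed measure}\label{sec:def}

Let $\widehat\beta=\widehat S^{-1}\PP_n(zf)$ be the least squares coefficient of $f$ on $z$, and let $\widehat\beta_{-i}$ be the coefficient computed without $X_i$. The informed measure of \cite{AA} can be written
\[
\PP_n^If=e^T\widehat\beta=\frac1n\sum_{i=1}^n\Big(f(X_i)-(z(X_i)-e)^T\widehat\beta\Big).
\]
Its weights $p_i=e^T\widehat S^{-1}z(X_i)/n$ form the shortest vector satisfying $\sum_ip_iz(X_i)=e$.

\begin{definition}
The leave-one-out informed empirical measure is given by
\[
\PP_n^Jf=\frac1n\sum_{i=1}^n\Big(f(X_i)-(z(X_i)-e)^T\widehat\beta_{-i}\Big).
\]
Each of the two measures is replaced by $\PP_n$ when a matrix it requires is singular. We set $\alpha_n^I=\sqrt n(\PP_n^I-P)$ and $\alpha_n^J=\sqrt n(\PP_n^J-P)$.
\end{definition}

Both measures may have negative weights. Let $K$ be the orthogonal projection of $\R^n$ on $\{(z(X_i)^T\theta)_{i\le n}:\theta\in\R^d\}$, and put
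\[
h_i=K_{ii},\qquad c_i=\frac{h_i-p_i}{1-h_i},\qquad a_i=\frac{f(X_i)-Pf}{\sqrt n},\qquad r=(I-K)a.
\]

\begin{proposition}\label{weights}
On $\Omega_n$, the measure $\PP_n^J$ has weights $p^J=p+(I-K)c/n$. In particular $\PP_n^J1=1$, $\PP_n^Jg=0$ and
\begin{equation}\label{diff}
\alpha_n^J(f)-\alpha_n^I(f)=\sum_ic_ir_i .
\end{equation}
Moreover $\sum_ir_i=0$, $\sum_ih_i=d$, $|p|^2\le1/(\lambda n)$ and
\begin{equation}\label{lev}
\frac{h_i}{1-h_i}=\frac1nz(X_i)^T\widehat S_{-i}^{-1}z(X_i)\le\frac\Lambda\lambda .
\end{equation}
\end{proposition}

\begin{proof}
The Sherman--Morrison formula gives the equality in \eqref{lev} and
\[
\widehat\beta-\widehat\beta_{-i}=\frac{\widehat S^{-1}z(X_i)\,r_i}{\sqrt n\,(1-h_i)},
\]
from which \eqref{diff} and the formula for $p^J$ follow. For the rest, note that $K$ has rank $d$ and fixes constant vectors, that $|p|^2=e^T\widehat S^{-1}e/n$, and that $|z(X_i)|^2\le\Lambda n$ on $\Omega_n$.
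\end{proof}

\section{A maximal inequality for arbitrary classes}\label{sec:max}

Let $\xi$ be a standard Gaussian vector of $\R^n$, independent of the sample, and set
\[
W_n(\F)=\E^*\|\xi^Ta\|_\F=\E^*\sup_{f\in\F}\Big|\frac1{\sqrt n}\sum_{i=1}^n\xi_i(f(X_i)-Pf)\Big|.
\]
From now on $C,C'$ denote constants that depend only on $\lambda$ and $\Lambda$.

\begin{theorem}\label{maximal}
If $\PP(\Omega_n)\ge1/2$, then for every class $\F\subset L^1(P)$,
\[
\E^*\big[1_{\Omega_n}\|\alpha_n^J\|_\F\big]\le C\,W_n(\F)\le C'\max_{k\le n}\E^*\|\alpha_k\|_\F .
\]
\end{theorem}

\begin{remark}
On $\Omega_n$ the process $\alpha_n^J$ vanishes on $H_n$. On the right one may therefore replace $\F$ by the class of residuals $\{f-\Pi_nf:f\in\F\}$. The comparison is then with an oracle that knows all the regression coefficients.
\end{remark}

We first introduce notation that is meaningful outside $\Omega_n$. Put
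\[
\bar z=z1_{\{|z|^2\le\Lambda n\}},\qquad v_i=\bar z(X_i)/\sqrt n,\qquad y_i=v_i-\E v_i .
\]
Then $|v_i|^2\le\Lambda$ and $\E y_iy_i^T\preceq\E v_iv_i^T\preceq I/n$. Fix a real $\phi\in C_c^\infty(\R)$ with $\phi(t)=1/t$ on $[\lambda,2\Lambda]$. For $A\subset\{1,\dots,n\}$, let $V_A$ be the $d\times n$ matrix with columns $v_i1_{\{i\in A\}}$, and let
\[
S_A=V_AV_A^T,\qquad b_A=V_Aa,\qquad\beta_A=\phi(S_A)b_A,\qquad L_A=\sum_{i\in A}y_i^T\beta_{A\setminus i}.
\]
We omit $A$ when it is the full set. Since $t\phi(t)^2$ is bounded, $|\beta_A|\le C|a_A|$, where $a_A=(a_i)_{i\in A}$.

We may always assume $Pf=0$. On $\Omega_n$ no observation is truncated and $\beta_{-i}=\widehat\beta_{-i}$, so
\[
\alpha_n^J(f)=\alpha_n(f)-L+n^{-1/2}(e-P\bar z)^T\sum_i\beta_{-i}.
\]
Let $\kappa_n^2=nP(|z|^2>\Lambda n)$. Then $\PP(\Omega_n)\le\exp(-\kappa_n^2)$, and $\sqrt n|e-P\bar z|\le\kappa_n$ by Cauchy--Schwarz. Hence
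\begin{equation}\label{dec}
|\alpha_n^J(f)-\alpha_n(f)+L|\le C\kappa_n|a|\ \text{ on }\Omega_n,\qquad\kappa_n^2\le-\log\PP(\Omega_n).
\end{equation}

\begin{lemma}\label{tools}
Assume $\PP(\Omega_n)\ge1/2$.
\begin{enumerate}
\item For all integers $k\ge0$, $\PP(\|S\|>2k\Lambda)\le2^{-k}$. In particular $\E\|S\|\le4\Lambda$.
\item Let $M$ be an $n\times n$ matrix, measurable in the sample, whose columns outside $A$ vanish. If $\|M\|\le\varrho$, where $\varrho$ is a measurable function of $(X_i)_{i\notin A}$, then $\E^*\|\xi^TMa\|_\F\le\E\varrho\;W_n(\F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add the matrices $v_iv_i^T$ in order, and start a new block each time the current sum has norm above $\Lambda$. A completed block has norm at most $2\Lambda$, so $\|S\|>2k\Lambda$ requires $k$ completed blocks. Given the previous blocks, a new one is completed with probability at most $\PP(\|S\|>\Lambda)\le1/2$. This proves the first claim.

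For the second we may assume $\varrho>0$, and we regard $M$ as acting on $\R^A$. If $\xi''$ is an independent standard Gaussian vector of $\R^A$, then
\[
\xi'=\varrho^{-1}M^T\xi+(I-\varrho^{-2}M^TM)^{1/2}\xi''
\]
is standard Gaussian and independent of the sample. Its average over $\xi''$ is $\varrho^{-1}M^T\xi$. Jensen's inequality and independence give the bound $\E\varrho\;\E^*\|\xi'^Ta_A\|_\F$. By Jensen's inequality again, the last factor is at most $W_n(\F)$.
\end{proof}

Here and below, Jensen's inequality is applied pointwise before taking measurable majorants, as in \cite[Lemma 2.3.1]{VW}. No measurability of $\F$ is needed.

\begin{proof}[Proof of Theorem \ref{maximal}]
The second inequality is the multiplier inequality followed by desymmetrization \cite[Lemmas 2.9.1 and 2.3.6]{VW}. For the first, assume $W_n(\F)<\infty$. Gaussian symmetrization and the identity $|a|=\sqrt{\pi/2}\,\E_\xi|\xi^Ta|$ give
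\begin{equation}\label{easy}
\E^*\|\alpha_n\|_\F\le\sqrt{2\pi}\,W_n(\F),\qquad\E^*\sup_{f\in\F}|a|\le\sqrt{\pi/2}\,W_n(\F).
\end{equation}
For a process $Z$ indexed by $\F$, define the seminorm $\mathsf N(Z)=\E^*[1_{\Omega_n}\|Z\|_\F]$. By \eqref{dec} it remains to bound $\mathsf N(L)$.

\textit{Sample splitting.} Let $t_k$ be the Chebyshev polynomial of degree $k$ for the interval $[0,\Lambda]$, so that $|t_k|\le1$ there. Define
\[
Z_A=\sum_{i\notin A}y_i^Tt_k(S_A)b_A .
\]
On $\Omega_n$ we have $\|S_A\|\le\Lambda$. The vectors $y_i$, $i\notin A$, are centered and independent of $(X_j)_{j\in A}$. Gaussian symmetrization in these vectors gives
\[
\mathsf N(Z_A)\le\sqrt{2\pi}\,\E^*\|\xi^TMa\|_\F,\qquad M=1_{\{\|S_A\|\le\Lambda\}}V_{A^c}^Tt_k(S_A)V_A .
\]
Lemma \ref{tools} applies with $\varrho=(\Lambda\|S_{A^c}\|)^{1/2}$. Thus $\mathsf N(Z_A)\le CW_n(\F)$, uniformly in $A$ and $k$.

\textit{Differentiation in the splitting fraction.} For $t\in[0,1]$ set
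\[
\Phi(t)=\sum_At^{|A|}(1-t)^{n-|A|}Z_A,
\]
so that $\mathsf N(\Phi(t))\le CW_n(\F)$. In terms of $s_i=1_{\{i\in A\}}$,
\[
Z_A=\Big(\sum_i(1-s_i)y_i\Big)^Tt_k\Big(\sum_js_jv_jv_j^T\Big)\sum_js_jv_ja_j
\]
is a polynomial of degree at most $k+2$. Since $\Phi(t)$ is its mean for independent Bernoulli$(t)$ variables $s_i$, it is a polynomial in $t$ of degree at most $k+2$. Markov's inequality states that a real polynomial $\varphi$ of degree at most $D$ satisfies $|\varphi'(1)|\le2D^2\sup_{[0,1]}|\varphi|$. By the Hahn--Banach theorem it also holds in the span of the $Z_A$, with the seminorm $\mathsf N$. Now $Z_A=0$ for the full set, so $\Phi'(1)=-\sum_iZ_{-i}$. Therefore
\[
\mathsf N\Big(\sum_iy_i^Tt_k(S_{-i})b_{-i}\Big)\le C(k+2)^2W_n(\F).
\]

\textit{Summation.} Expand $\phi=\sum_k\phi_kt_k$ on $[0,\Lambda]$. As $\phi$ is smooth, $\sum_k(k+2)^2|\phi_k|<\infty$. On $\Omega_n$ the spectrum of every $S_{-i}$ lies in $[0,\Lambda]$, and summing the last bound gives $\mathsf N(L)\le CW_n(\F)$.
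\end{proof}

\section{Asymptotic results}\label{sec:asym}

\subsection{$P$-Glivenko--Cantelli and $P$-Donsker properties}

\begin{corollary}
Assume (A1). If $\F$ is a $P$-Glivenko--Cantelli class with an integrable envelope, then $\|\PP_n^J-P\|_\F\to0$ in outer probability.
\end{corollary}

\begin{proof}
By uniform integrability, $u_k=\E^*\|\PP_k-P\|_\F\to0$. Hence $\max_{k\le n}\sqrt{k/n}\,u_k\to0$, and Theorem \ref{maximal} applies.
\end{proof}

We say that the information \emph{stabilizes} on $\F$ if $\Pi_nf$ has a limit $\Pi f$ in $L^2(P)$ for every $f\in\F$. This only serves to identify the limit, and it is automatic when the spaces $H_n$ are nested. We then write $f^\perp=f-Pf-\Pi f$, and we let $G_I$ be the centered Gaussian process with
\[
\E\,G_I(f_1)G_I(f_2)=P(f_1^\perp f_2^\perp).
\]
For fixed $g$ this is the limit process of \cite{AA}. Let $\rho^2(f_1,f_2)=\Var_P(f_1-f_2)$. Our main result is the following.

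\begin{theorem}\label{donsker}
Assume (A1) and let $\F$ be any $P$-Donsker class.
\begin{enumerate}
\item The sequence $\alpha_n^J$ is asymptotically tight in $\ell^\infty(\F)$ and asymptotically uniformly $\rho$-equicontinuous in probability.
\item If (A2) holds and the information stabilizes on $\F$, then $G_I$ has a tight version and
\[
\alpha_n^J\Rightarrow\frac{G_I}{\sqrt{1-\gamma}}\quad\text{in }\ell^\infty(\F).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
When $m=o(n)$, the variance reduction is the same as if $\Pi$ were known. In general, $\PP_n^Jf$ has a smaller limiting variance than $\PP_nf$ exactly when $\|\Pi f\|_2^2>\gamma\Var_Pf$.
\end{remark}

The marginals are handled by the next proposition, which is proved in Section \ref{sec:marg}.

\begin{proposition}\label{clt}
Assume (A1) and (A2). If $f\in L^2(P)$, $Pf=0$ and $\|\Pi_nf\|_2\to0$, then $\alpha_n^J(f)\Rightarrow\mathcal N\big(0,Pf^2/(1-\gamma)\big)$.
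\end{proposition}

\begin{proof}[Proof of Theorem \ref{donsker}]
Let $\F_\delta=\{f_1-f_2:f_1,f_2\in\F,\ \rho(f_1,f_2)<\delta\}$. A Donsker class is totally bounded for $\rho$ and satisfies
\begin{equation}\label{W}
\lim_{\delta\to0}\limsup_nW_n(\F_\delta)=0,\qquad\limsup_nW_n(\F)<\infty,
\end{equation}
by \cite[Corollary 2.3.12 and Lemma 2.9.1]{VW}. Theorem \ref{maximal} applied to $\F_\delta$ gives equicontinuity. Applied to one function it gives
\begin{equation}\label{one}
\E[1_{\Omega_n}|\alpha_n^J(f)|]\le C\|f\|_2 .
\end{equation}
So the marginals are tight, and the first claim follows from \cite[Theorem 1.5.7]{VW}.

Let $f$ be in the linear span of $\F$. On $\Omega_n$ we have $\alpha_n^J(f)=\alpha_n^J(f-Pf-\Pi_nf)$, which is $\alpha_n^J(f^\perp)+o_p(1)$ by \eqref{one}. Moreover $\Pi_nf^\perp=\Pi_n(\Pi_nf-\Pi f)\to0$. Proposition \ref{clt} and the Cram\'er--Wold device give the convergence of the marginals, which completes the proof.
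\end{proof}

\subsection{Convergence of the marginals}\label{sec:marg}

\begin{lemma}\label{moments}
Let $f\in L^2(P)$ be centered and set $\tau^2=P(|\bar z|^2f^2)/n+|P(\bar zf)|^2$, so that $\tau\le C\|f\|_2$. For every $A$ and $i\notin A$,
\[
\E_i|\beta_{A\cup i}-\beta_A|^2\le\frac{C(\tau^2+|b_A|^2)}n,\qquad\E(L_{A\cup i}-L_A)^2\le\frac{C\|f\|_2^2}n .
\]
Moreover $\E|b_A|^2\le\tau^2$ and $\E L_A^2\le C\tau^2$ for every $A$.
\end{lemma}

\begin{proof}
The bound on $\E|b_A|^2$ follows from independence. Write $\nabla_i\beta_A=\beta_{A\cup i}-\beta_A$. By the Helffer--Sj\"ostrand formula \cite[Chapter 8]{DS}, $\phi(S)=\int(S-\zeta)^{-1}\mu(d\zeta)$ for all symmetric $S$, where $\mu$ is a complex measure on $\mathbb C\setminus\R$ such that $\int|\mathrm{Im}\,\zeta|^{-k}d|\mu|<\infty$ for every $k\ge0$. Fix $\zeta$ and put
\[
R_A=(S_A-\zeta)^{-1},\qquad\beta_A^\zeta=R_Ab_A,\qquad\epsilon_i^A=a_i-v_i^T\beta_A^\zeta .
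\]
Then $\|R_A\|\le\omega:=|\mathrm{Im}\,\zeta|^{-1}$. For distinct $i,k\notin A$, the resolvent identity gives
\begin{align*}
\nabla_i\beta_A^\zeta&=R_{A\cup i}v_i\epsilon_i^A,\\
\nabla_k\nabla_i\beta_A^\zeta&=-R_{A\cup\{i,k\}}\Big(v_i\,(v_i^TR_{A\cup k}v_k)\,\epsilon_k^A+v_k\,(v_k^TR_{A\cup i}v_i)\,\epsilon_i^A\Big).
\end{align*}
The first line yields $\E_i|\nabla_i\beta_A^\zeta|^2\le2\omega^2(\tau^2+\Lambda\omega^2|b_A|^2)/n$. For the second, integration in $X_i$ gives
\[
\E|(v_i^TR_{A\cup k}v_k)\epsilon_k^A|^2\le\frac{\Lambda\omega^2}n\E|\epsilon_k^A|^2\le\frac{2\Lambda\omega^2(\|f\|_2^2+\omega^2\tau^2)}{n^2},
\]
and the other term is symmetric. Integrating in $\zeta$ with Minkowski's inequality, we obtain the first claim and
\begin{equation}\label{nabla}
\E|\beta_A|^2\le C\tau^2,\qquad\E|\nabla_i\beta_A|^2\le\frac{C\tau^2}n,\qquad\E|\nabla_k\nabla_i\beta_A|^2\le\frac{C\|f\|_2^2}{n^2}.
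\end{equation}

Next let $(\theta_D)_{D\subset A}$ be square integrable vectors such that $\theta_D$ does not depend on $X_j$ for $j\in A\setminus D$. As the $y_j$ are centered, for $j\ne k$ we have
\[
\E\big[y_j^T\theta_{A\setminus j}\;y_k^T\theta_{A\setminus k}\big]=\E\big[y_j^T(\theta_{A\setminus j}-\theta_{A\setminus\{j,k\}})\;y_k^T(\theta_{A\setminus k}-\theta_{A\setminus\{j,k\}})\big].
\]
Consequently
\[
\E\Big(\sum_{j\in A}y_j^T\theta_{A\setminus j}\Big)^2\le\frac1n\sum_j\E|\theta_{A\setminus j}|^2+\frac1n\sum_{j\ne k}\E|\theta_{A\setminus j}-\theta_{A\setminus\{j,k\}}|^2 .
\]
With $\theta_D=\beta_D$ and \eqref{nabla}, this bounds $\E L_A^2$. With $\theta_D=\nabla_i\beta_D$ it gives the remaining claim, because $L_{A\cup i}-L_A=y_i^T\beta_A+\sum_{j\in A}y_j^T\nabla_i\beta_{A\setminus j}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{clt}]
Let $f_n$ be $f1_{\{|f|\le\sqrt n\}}$ minus its mean. Then $f_n\to f$ in $L^2(P)$, $|f_n|\le|f|+P|f|$, and
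\[
|P(\bar zf_n)|\le\|\Pi_nf\|_2+\|f1_{\{|z|^2>\Lambda n\}}\|_2+\|f_n-f\|_2\to0 .
\]
In this proof $a,r,b_A,\beta_A,L_A$ refer to $f_n$. By \eqref{dec} and \eqref{one},
\[
\alpha_n^J(f)=T+o_p(1),\qquad T=\sum_iT_i,\qquad T_i=a_i-y_i^T\beta_{-i}.
\]
If $\gamma=0$, the function $|\bar z|^2/n$ is bounded by $\Lambda$ and has integral at most $d/n\to0$. Hence $\tau\to0$, so $L=o_p(1)$ by Lemma \ref{moments}, and the ordinary central limit theorem concludes.

Assume now $\gamma>0$. Following the Stein--Tikhomirov method, we derive a differential equation for $\chi_n(t)=\E\ee^{\ii tT}$. Let $A=\{3,\dots,n\}$ and $B=1+|a_A|+|b_A|$.

\textit{Step 1: preliminary estimates.} The variable $|a|^2$ is a sum of independent terms in $[0,4]$ and has bounded mean. So all its moments are bounded in $n$. The same holds for $B$, by Lemma \ref{tools}. By (A2)(a), for every $R$,
\begin{equation}\label{UI}
\{(f_n-\bar z^T\theta+s)^2:\ |\theta|\le R,\ |s|\le R,\ n\ge1\}\quad\text{is uniformly integrable.}
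\end{equation}
Conditioning on $\beta_{-1}$ then shows that the sequence $nT_1^2$ is uniformly integrable. By (A2)(b) and the bound $|\bar z|^2\le\Lambda n$,
\begin{equation}\label{quad}
\delta_n:=\sup_{N=N^T,\ \|N\|\le1}\big\|(\bar z^TN\bar z-\tr N)/n\big\|_2\to0 .
\end{equation}
Apply \eqref{quad} conditionally, with $N=\phi(S_{-i})$, in \eqref{lev}. On $\Omega_n$ the matrix $S_{-i}^{-1}-S^{-1}$ is positive semidefinite, of rank one and of norm at most $1/\lambda$. Thus $h_i/(1-h_i)=n^{-1}\tr S^{-1}+o_p(1)$ for $i=1,2$, and $h_1-h_2=o_p(1)$. By exchangeability and $\sum_ih_i=d$,
\[
\E[1_{\Omega_n}|h_1-d/n|]\le\E[1_{\Omega_n}|h_1-h_2|]\to0 .
\]
With Proposition \ref{weights} this gives
\begin{equation}\label{cbar}
h_1=\gamma+o_p(1),\qquad\frac1n\sum_i\Big(c_i-\frac\gamma{1-\gamma}\Big)^2=o_p(1).
\end{equation}
Since $\sum_ir_i=0$ and $|r|\le|a|$, relations \eqref{diff}, \eqref{one} and \eqref{cbar} show that $\PP_n^If_n=o_p(1)$, that is, $e^T\beta=o_p(1)$. Using \eqref{nabla} and $|e-P\bar z|\to0$, we get
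\begin{equation}\label{int}
(P\bar z)^T\beta_{-1}=o_p(1),\qquad(P\bar z)^T\beta_A=o_p(1).
\end{equation}

\textit{Step 2: the differential equation.} Let $T'=\sum_{j\ne1}a_j-L_{-1}$, $T''=\sum_{j\in A}a_j-L_A$, and
\[
\Delta=T-T'=T_1-\sum_{j\ne1}y_j^T(\beta_{-j}-\beta_{-1j}).
\]
By Lemma \ref{moments}, $\E\Delta^2$ and $\E(T'-T'')^2$ are $O(1/n)$. Since $\E_1T_1=0$ and $T'$ does not depend on $X_1$,
\[
\chi_n'(t)=\ii n\E[T_1\ee^{\ii tT}]=\ii n\E[T_1\ee^{\ii tT'}(\ee^{\ii t\Delta}-1)].
\]
We have $|\ee^{\ii x}-1-\ii x|\le2|x|(1\wedge|x|)$. By Cauchy--Schwarz and the uniform integrability of $nT_1^2$, replacing $\ee^{\ii t\Delta}-1$ by $\ii t\Delta$ costs $o(1)$. Put $\theta_i=\beta_{A\cup i}-\beta_A$ for $i=1,2$. By symmetry in $j\ne1$,
\begin{equation}\label{ode}
\chi_n'(t)=-tn\E[T_1^2\ee^{\ii tT'}]+tn(n-1)\E[T_1\,y_2^T\theta_1\,\ee^{\ii tT'}]+o(1).
\end{equation}

\textit{Step 3: the first term of \eqref{ode}.} Set $r=0$ outside $\Omega_n$. On $\Omega_n$,
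\[
r_1=(1-h_1)(a_1-v_1^T\beta_{-1})=(1-h_1)\big(T_1-n^{-1/2}(P\bar z)^T\beta_{-1}\big).
\]
By Step 1, $n\E(r_1-(1-\gamma)T_1)^2\to0$. Multiply the identity $\sum_ir_i^2=\sum_ia_ir_i$ by $\ee^{\ii tT}$ and take expectations. Exchangeability gives
\[
(1-\gamma)\,n\E[T_1^2\ee^{\ii tT}]=n\E[a_1T_1\ee^{\ii tT}]+o(1).
\]
By uniform integrability, $T$ may be replaced by $T'$ on both sides. Moreover $n\E_1[a_1T_1]=Pf_n^2-P(\bar zf_n)^T\beta_{-1}$ tends to $Pf^2$ in $L^1$. Hence
\begin{equation}\label{first}
n\E[T_1^2\ee^{\ii tT'}]=\frac{Pf^2}{1-\gamma}\chi_n(t)+o(1).
\end{equation}

\textit{Step 4: the second term of \eqref{ode} tends to zero.} Write
\[
T_1=n^{-1/2}\psi_0(X_1)-y_1^T\theta_2,\qquad\psi_0=f_n-(\bar z-P\bar z)^T\beta_A,
\]
and define two functions of $(X_j)_{j\in A}$:
\[
\pi=\sqrt n\,\E_1[\psi_0(X_1)\theta_1],\qquad Y=n^2\,\E_2\big|\E_1[(y_1^T\theta_2)(y_2^T\theta_1)]\big| .
\]
Integrate first in $X_1$ and use $\E[y_2^T\pi\,\ee^{\ii tT''}]=0$. This gives
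\[
n^2\big|\E[T_1\,y_2^T\theta_1\,\ee^{\ii tT'}]\big|\le n\big|\E[y_2^T\pi\,(\ee^{\ii tT'}-\ee^{\ii tT''})]\big|+\E Y\le O(1)(\E|\pi|^2)^{1/2}+\E Y .
\]
By the conditional bound of Lemma \ref{moments} and Cauchy--Schwarz, $|\pi|+Y$ is at most a constant times $B^2$. It therefore suffices to show that $\pi$ and $Y$ are $o_p(1)$.

We may work on the event $\{\lambda I\preceq S_A\preceq\Lambda I,\ B\le R\}$, with $R$ fixed. This event depends only on $(X_j)_{j\in A}$. On it, $S_{A\cup i}$ has its spectrum in $[\lambda,2\Lambda]$. So, with $Q=S_A^{-1}$,
\[
\theta_i=\frac1nQ\bar z(X_i)\psi(X_i),\qquad\psi=\frac{f_n-\bar z^T\beta_A}{1+\bar z^TQ\bar z/n}.
\]
By \eqref{UI}, $\psi^2$ and $\psi_0^2$ stay in a fixed uniformly integrable family. For every $M>0$,
\[
|\pi|=n^{-1/2}|QP(\bar z\psi\psi_0)|\le C\big(Mn^{-1/2}+P[|\psi\psi_0|1_{\{|\psi\psi_0|>M\}}]\big).
\]
Letting $n\to\infty$ and then $M\to\infty$ settles $\pi$.

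For $Y$, note that the function $((P\bar z)^TQ\bar z)^2/n$ is bounded by $C$ and has integral at most $C/n$. Hence
\[
n^2\E_2\big((v_1-y_1)^T\theta_2\big)^2=P\big[\psi^2((P\bar z)^TQ\bar z)^2/n\big]\to0,
\]
and likewise with the indices exchanged. Replacing $y_i$ by $v_i$ in $Y$, we obtain
\[
Y\le\|\psi\|_2\|\mathcal T\psi\|_2+o(1),\qquad\mathcal T\varphi(x)=\frac1n\int\big(\bar z(x)^TQ\bar z(x')\big)^2\varphi(x')\,dP(x').
\]
The kernel of $\mathcal T$ is symmetric and nonnegative, and $\mathcal T1\le\Lambda/\lambda^2$. By Schur's test, $\mathcal T$ has norm at most $C$ on $L^2(P)$. If $|\varphi|\le M$, then $\mathcal T\varphi=\bar z^TN\bar z/n$ with $N=QP(\bar z\bar z^T\varphi)Q$ and $\|N\|\le CM$. Moreover $\tr N=P(\varphi\,\bar z^TQ^2\bar z)$. Two applications of \eqref{quad} give $\|\mathcal T\varphi\|_2\le C(|P\varphi|+M\delta_n)$. Taking $\varphi=\psi1_{\{|\psi|\le M\}}$, we find
\[
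\|\mathcal T\psi\|_2\le C\big(|P\psi|+M\delta_n+\|\psi1_{\{|\psi|>M\}}\|_2\big).
\]
Finally, apply \eqref{quad} to the denominator of $\psi$. This gives $|P\psi|\le|(P\bar z)^T\beta_A|+O(\delta_n)$, which is $o_p(1)$ by \eqref{int}. Thus $Y=o_p(1)$.

\textit{Conclusion.} Let $\sigma^2=Pf^2/(1-\gamma)$. By \eqref{ode}, \eqref{first} and Step 4, $\chi_n'(t)+t\sigma^2\chi_n(t)\to0$ for every $t$. Also $|\chi_n'|\le\E|T|=O(1)$. Integrating the derivative of $\ee^{\sigma^2t^2/2}\chi_n(t)$ and using dominated convergence, we get $\chi_n(t)\to\ee^{-\sigma^2t^2/2}$.
\end{proof}

\subsection{Optimality of the variance factor}

The factor $1/(1-\gamma)$ cannot be lowered by other weights that are computed from $g$ and match the information exactly. Within this family of methods, and under (A1) and (A2), the limit $G_I$ is thus attainable in general if and only if $m=o(n)$.

\begin{proposition}
Assume (A1) and (A2). Let $w\in\R^n$ be a measurable function of $(g(X_i))_{i\le n}$ such that $\sum_iw_iz(X_i)=e$ on $\Omega_n$. Then $n|w|^2\ge(1-\gamma)^{-1}-o_p(1)$. If $f(X_1)$ is standard normal and independent of $g(X_1)$ for every $n$, then for all $t>0$,
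\[
\liminf_n\PP\Big(\sqrt n\,\Big|\sum_iw_if(X_i)\Big|>t\Big)\ge\PP\Big(\frac{|G_I(f)|}{\sqrt{1-\gamma}}>t\Big).
\]
\end{proposition}

\begin{proof}
After adding an independent normal coordinate to $\mathcal X$, such an $f$ exists. Given $(g(X_i))_i$, the variable $\sqrt n\sum_iw_if(X_i)$ has law $\mathcal N(0,n|w|^2)$, so only the first claim needs proof. For $w=p^J$, Proposition \ref{clt} gives
\[
\E\exp(-t^2n|p^J|^2/2)\to\exp\big(-t^2/(2(1-\gamma))\big)\quad\text{for all }t.
\]
Hence $n|p^J|^2\to1/(1-\gamma)$ in probability. Relation \eqref{cbar} also holds when $\gamma=0$, because then $\sum_ih_i=o(n)$. As $I-K$ annihilates constant vectors, it gives $n|p^J-p|^2=o_p(1)$. We conclude with $|w|\ge|p|$.
\end{proof}

\section{The informed empirical measure without correction}\label{sec:orig}

Define the drift
\[
D_n(f)=n^{-1/2}P\big[q_n\,(f-Pf-\Pi_nf)\big].
\]

\begin{theorem}\label{original}
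Let $\F$ be a $P$-Donsker class on which the information stabilizes.
\begin{enumerate}
\item If (A1) holds and $m\max_{i\le n}q_n(X_i)=o_p(n)$, then $\|\alpha_n^I-\alpha_n^J\|_\F=o_p(1)$ and $\alpha_n^I\Rightarrow G_I$ in $\ell^\infty(\F)$.
\item If $\sqrt m\,\sup q_n=o(n)$, then $\|\alpha_n^I+D_n-\alpha_n^J\|_\F=o_p(1)$ and $\alpha_n^I+D_n\Rightarrow G_I$ in $\ell^\infty(\F)$. In this case $\alpha_n^I\Rightarrow G_I$ if and only if $\|D_n\|_\F\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The hypotheses of the first part hold for every fixed $g$ with invertible covariance matrix. This gives the Donsker theorem of \cite{AA} with no envelope condition. If $\sup q_n\asymp m$, the two parts cover $m=o(n^{1/2})$ and $m=o(n^{2/3})$.
\end{remark}

\begin{proof}
In both cases (A1) holds, by Proposition \ref{examples} in the second. Also $\gamma=0$, since $\max_iq_n(X_i)\ge\lambda m$ on $\Omega_n$. So $\alpha_n^J\Rightarrow G_I$. By \eqref{easy} and \eqref{W}, $\sup_\F|r|\le\sup_\F|a|=O_p(1)$. We work on $\Omega_n$ and use \eqref{diff}. The first part follows from
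\[
|c|^2\le C\Big(d\max_ih_i+\frac1n\Big)\le\frac{Cd}n\max_i|z(X_i)|^2=o_p(1).
\]

For the second part let $\ell=|z|^2/n$ and $\eta=\sup\ell$. Then $d\eta^2\to0$, $P\ell^2\le\eta d/n$, and $\bar z=z$ for large $n$. We have
\[
\big|v_i^TS_{-i}^{-1}v_i-\ell(X_i)\big|\le\lambda^{-1}|v_i|\,|(S_{-i}-I)v_i|,\qquad\E(S_{-i}-I)^2\preceq(\eta+n^{-2})I\preceq2\eta I .
\]
Since $S_{-i}$ is independent of $X_i$, \eqref{lev} and the bound on $|p|$ give
\[
\E\Big[1_{\Omega_n}\sum_i(c_i-\ell(X_i))^2\Big]\le C(n\eta P\ell^2+1/n)\to0 .
\]
So $c_i$ may be replaced by $\ell(X_i)$ in \eqref{diff}. Let $\ell^\circ=\ell-z^TP(z\ell)$ and $u=(\ell^\circ(X_i))_i$. As $r$ is orthogonal to the range of $K$,
\[
\sum_i\ell(X_i)r_i=u^Tr=D_n(f)+\alpha_n\big(\ell^\circ(f-Pf)\big)-(Ku)^Ta .
\]
Because $P(z\ell^\circ)=0$, we have $\E[1_{\Omega_n}|Ku|^2]\le\lambda^{-1}\E|Vu|^2\le Cn\eta P\ell^2\to0$. Moreover
\[
\sup|\ell^\circ|\le\eta+\sqrt{n\eta}\,\|\ell\|_2\le\eta(1+\sqrt d)\to0 .
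\]
Gaussian symmetrization and Lemma \ref{tools}, with $M=\mathrm{diag}(u)$, give
\[
\E^*\sup_{f\in\F}\big|\alpha_n\big(\ell^\circ(f-Pf)\big)\big|\le\sqrt{2\pi}\,\sup|\ell^\circ|\;W_n(\F)\to0 .
\]
This proves the expansion, and with it the sufficiency of $\|D_n\|_\F\to0$.

Conversely, suppose that $\alpha_n^I\Rightarrow G_I$. Comparing one-dimensional limits shows that $D_n(f)\to0$ for each $f$. The deterministic sequence $D_n=\alpha_n^J-\alpha_n^I+o_p(1)$ is asymptotically tight. So every subsequence has a further subsequence that converges in $\ell^\infty(\F)$, necessarily to $0$.
\end{proof}

Both thresholds are sharp. Let $X=(U,Z,\varepsilon)$ have independent coordinates, with $U$ uniform on $]0,1]$, $\varepsilon$ standard normal, and $Z$ equal to $-1,0,1$ with probabilities $1/4,1/2,1/4$. Let $k=k_n\to\infty$ with $k\log k=o(n)$, and set $I_j=\,](j-1)/k,j/k]$.

\begin{proposition}
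In both situations below, $\sup q_n=O(m)$ and $\alpha_n^J(f)\Rightarrow G_I(f)$.
\begin{enumerate}
\item Let $H_n$ be spanned by $Z1_{I_j}(U)$, $j\le k$, and let $f=Z^2$. Then
\[
\alpha_n^I(f)=\alpha_n(f)-\big(\tfrac12+o_p(1)\big)k/\sqrt n .
\]
\item Assume $k/n^{2/3}\to\infty$ and add to this space the function $u-Pu$, where $u=(1-Z^2)(1+\sqrt k\,1_{I_1}(U))$. There is a fixed $f\in L^2(P)$ such that $\alpha_n^I(f)-x_n$ is not tight for any real sequence $(x_n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The spanning functions are orthogonal, which gives $\sup q_n=O(k)$. In both situations we shall have $\Pi_nf=0$, so Proposition \ref{examples} and Theorem \ref{donsker} apply to $\alpha_n^J$.

Let $M_j$ and $N_j$ be the sums of $Z_i$ and of $Z_i^2$ over $\{i:U_i\in I_j\}$, and let $j(i)$ be the cell of $U_i$. With probability tending to one, all $N_j$ are positive. Given $(U_i,Z_i^2)_i$, the ratios $M_j^2/N_j$ are then independent, with mean $1$ and variance at most $2$. Hence $\Xi:=\sum_jM_j^2/N_j=k(1+o_p(1))$. Put $\nu_i=1-Z_iM_{j(i)}/N_{j(i)}$. These numbers satisfy $\sum_i\nu_iZ_i1_{I_j}(U_i)=0$ for all $j$, and $\sum_i\nu_i=n-\Xi$. Recall that $p$ is the only vector in the range of $K$ that satisfies the constraints.

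In the first situation $p_i=\nu_i/(n-\Xi)$. Therefore
\[
\PP_n^If-\PP_nf=-\frac{\Xi\,(1-\PP_nf)}{n-\Xi},
\]
which is the claim.

In the second situation $Zu=0$, so $np_i=s\nu_i+tu(X_i)$, where
\[
s(1-\Xi/n)+t\,\PP_nu=1,\qquad s\,\PP_nu+t\,\PP_nu^2=Pu .
\]
Here $Pu\to1/2$, $\PP_nu^2=1+o_p(1)$ and $\PP_nu-Pu=O_p(n^{-1/2})=o_p(k/n)$. Solving the system gives $s=1+o_p(1)$ and $t=-(2/3+o_p(1))k/n$. There are $(1+o_p(1))n/(2k)$ observations with $Z_i=0$ and $U_i\in I_1$. They share the value
\[
np_i=-(2/3+o_p(1))\,k^{3/2}/n .
\]
Choose an increasing sequence $(n_l)$ with $k_{n_l}^3/n_l^2\ge4^l$. Set $\psi^2=\sum_{l\ge1}2^{-l}k_{n_l}1_{]0,1/k_{n_l}]}$ and $f=\varepsilon\psi(U)$, so that $Pf^2=1$. Given $(U_i,Z_i)_i$, the variable $\alpha_{n_l}^I(f)$ is normal with variance
\[
n_l\sum_ip_i^2\psi(U_i)^2\ge(2/9+o_p(1))\,2^{l}.
\]
This tends to infinity in probability, so no translation makes the sequence tight.
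\end{proof}

\section{Informed empirical quantiles}\label{sec:quant}

Let $Y:\mathcal X\to\R$ be measurable, with distribution function $F$, and put $f_t=1_{\{Y\le t\}}$. For $\alpha\in\,]0,1[$ we estimate $x_\alpha=F^{-1}(\alpha)$ by
\[
x_{n,\alpha}^J=\inf\{t\in\R:\PP_n^Jf_t\ge\alpha\}.
\]
The next result extends the quantile central limit theorem of \cite{AA} to proportionally many constraints.

\begin{corollary}
Assume (A1) and (A2). Suppose that $F$ has a positive derivative at $x_\alpha$ and that $\Pi_nf_{x_\alpha}$ converges in $L^2(P)$. Then
\[
\sqrt n\,(x_{n,\alpha}^J-x_\alpha)\Rightarrow\mathcal N\Big(0,\ \frac{\alpha(1-\alpha)-\|\Pi f_{x_\alpha}\|_2^2}{(1-\gamma)F'(x_\alpha)^2}\Big).
\]
\end{corollary}

\begin{proof}
The class $\{f_t:t\in\R\}$ is Donsker, so $\sup_t|\PP_n^Jf_t-F(t)|=O_p(n^{-1/2})$ by Theorem \ref{donsker}. Since $F$ is monotone with a positive derivative at $x_\alpha$, it follows that $x_{n,\alpha}^J-x_\alpha=O_p(n^{-1/2})$. By equicontinuity, uniformly for $s$ in a bounded set,
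\[
\sqrt n\big(\PP_n^Jf_{x_\alpha+s/\sqrt n}-\alpha\big)=sF'(x_\alpha)+\alpha_n^J(f_{x_\alpha})+o_p(1).
\]
Hence $\sqrt n(x_{n,\alpha}^J-x_\alpha)=-\alpha_n^J(f_{x_\alpha})/F'(x_\alpha)+o_p(1)$. It remains to apply the second part of Theorem \ref{donsker} to the class $\{f_{x_\alpha}\}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AA} S. Arradi-Alaoui. Optimal use of auxiliary information: information geometry and empirical process. arXiv:2107.00563, 2021.
\bibitem{CT} D. Chafa\"i and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} 170, 2018. Numbering as in arXiv:1509.02231.
\bibitem{CMO} H. D. Chiang, Y. Matsushita and T. Otsu. Regression adjustment in completely randomized experiments with many covariates. arXiv:2302.00469, 2023.
\bibitem{DS} M. Dimassi and J. Sj\"ostrand. \emph{Spectral Asymptotics in the Semi-Classical Limit}. Cambridge University Press, 1999.
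\bibitem{EI} A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. arXiv:1902.02406, 2019.
\bibitem{GLM} Y. Gu, L. Liu and W. Ma. Assumption-lean covariate adjustment under covariate adaptive randomization when $p=o(n)$. arXiv:2512.20046, 2025.
\bibitem{LMW} S. S. Lavenberg, T. L. Moeller and P. D. Welch. Statistical results on control variables with application to queueing network simulation. \emph{Oper. Res.} 30, 1982.
\bibitem{LD} L. Lei and P. Ding. Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108, 2021.
\bibitem{LYW} X. Lu, F. Yang and Y. Wang. Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073, 2023.
\bibitem{OZ} R. O'Donnell and Y. Zhao. Polynomial bounds for decoupling, with applications. arXiv:1512.01603, 2015.
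\bibitem{Owen} A. B. Owen. \emph{Empirical Likelihood}. Chapman and Hall/CRC, 2001.
\bibitem{PPS} V. Plassier, F. Portier and J. Segers. Risk bounds when learning infinitely many response functions by ordinary linear regression. arXiv:2006.09223, 2020.
\bibitem{PS} F. Portier and J. Segers. Monte Carlo integration with a growing number of control variates. \emph{J. Appl. Probab.} 56, 1168--1186, 2019.
\bibitem{Tik} K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.}, 2018. Numbering as in arXiv:1606.03557.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{WP} S. Wang and H. Peng. Easy maximum empirical likelihood estimation of linear functionals of a probability measure with infinitely many constraints. arXiv:2302.14768, 2023.
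\bibitem{WG} E. Wu and J. A. Gagnon-Bartsch. The LOOP estimator: adjusting for covariates in randomized experiments. \emph{Evaluation Review} 42, 2018.
\bibitem{Yaskov} P. Yaskov. Necessary and sufficient conditions for the Marchenko--Pastur theorem. \emph{Electron. Commun. Probab.} 21, 2016.
\end{thebibliography}

\end{document}
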